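# Preserving Local Density Requires the Full Johnson–Lindenstrauss Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Density-based outlier detection relies on the distance from each point to its $k$-th nearest neighbour. De Vries, Chawla and Houle showed that a random projection to $O(\epsilon^{-2}\ln n)$ dimensions preserves these distances within a factor $1\pm\epsilon$, although the neighbours themselves may change. We prove that this dimension is optimal. There is a (very large) absolute constant $K$ such that, for $n^{-1/9}\le\epsilon\le 0.1$, some set of at most $n$ points needs $\Omega(\epsilon^{-2}\ln n)$ dimensions merely to keep the first $K$ neighbour distances of every point. The embedding may be nonlinear, may depend on the data, and may give every point new neighbours. If the distances to the original neighbours must be kept, six neighbours force the same bound, for all sufficiently small $\epsilon\ge n^{-1/5}$.

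**Keywords**—Anomaly detection; Dimensionality reduction; Lower bounds

## I. INTRODUCTION

Many methods of data analysis consult only a small part of the distance matrix. Local Outlier Factor (LOF) [2], in the form studied by de Vries, Chawla and Houle [1], estimates the density at $p$ by $1/d_k(p)$, where $d_k(p)$ is the distance from $p$ to its $k$-th nearest neighbour. Lemma 2 and Corollary 1 of [1] show that random projection preserves this estimate for all $k$ at once. The dimension is inherited from the Johnson–Lindenstrauss lemma [3], which protects all $\binom n2$ distances. We ask whether an embedding designed only to preserve density could use fewer dimensions.

### A. Neighbour Distances vs. Pairwise Distances

An embedding can be held to several standards.

- *Pairwise*: Every distance is approximately preserved.
- *Graph based*: Distances are preserved along the edges of a prescribed sparse graph.
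- *Local*: The distances from each point to its $K$ original nearest neighbours are preserved. Other points may move arbitrarily close.
- *Density based*: The numbers $d_1(p),\dots,d_K(p)$ are preserved, regardless of which points attain them afterwards.

The last standard is the one that arises in [1]. It prescribes the distance of no particular pair, so an embedding is free to take the data apart and assemble something else from the pieces.

### B. Example

For $K=1$ this freedom makes a line sufficient. Number the points so that $d_1(p_1)=d_1(p_2)\le\dots\le d_1(p_n)$, and place each $p_i$ at distance $d_1(p_i)$ to the right of $p_{i-1}$. Every value of $d_1$ is reproduced exactly.

For $K=3$ the situation changes. Take the origin and, in each of $N\ge2$ mutually orthogonal planes, two unit vectors at distance $0.1$. Each unit vector has $(d_1,d_2,d_3)=(0.1,1,\sqrt2)$, and the origin has $d_1=1$. Suppose that an embedding in $\mathbb R^t$ preserves these values within $1\pm\epsilon$, where $\epsilon\le0.1$.

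The images of the unit vectors again form close pairs. The second neighbour of such an image cannot belong to a pair, since its partner would be a third point within distance $1.21<0.9\sqrt2$. It is therefore the image of the origin. Choosing one point from each pair gives $N$ points at distance $1\pm\epsilon$ from a common centre and at least $(1-\epsilon)\sqrt2$ from one another. Balls of radius $0.6$ about them are disjoint and lie in a ball of radius $1.7$, so
$$t\ge\log_3N. \tag{1}$$

Seen from the centre, these points have pairwise cosines at most $5\epsilon$. For fixed $\epsilon$ and large $t$, the Kabatiansky–Levenshtein bound [11] allows only $\exp(O(t\epsilon^2\ln(1/\epsilon)))$ such directions. Thus, for fixed $\epsilon$ and large $N$, three neighbours force the dimension used in [1] up to a factor $O(\ln(1/\epsilon))$. Removing this factor for the same example would require a new bound on spherical codes. We take a different route.

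### C. Dimensionality Reduction and Lower Bounds

For pairwise distances, Alon [4] showed that the regular simplex needs $\Omega(\min\{n,\epsilon^{-2}\ln n/\ln(1/\epsilon)\})$ dimensions. His bound also applies when all $n-1$ neighbour distances are preserved. It does not apply for bounded $K$, since the simplex can then be split into small simplices. Larsen and Nelson [5] removed the factor $\ln(1/\epsilon)$ by a counting argument, which Alon and Klartag [6] extended to the full range of $\epsilon$. Jain [7] proved the matching upper bound for very small $\epsilon$. The counting argument recovers a matrix from the embedded points, and so depends on knowing which pair each distance belongs to.

Abraham, Bartal and Neiman [8] asked whether local embeddings exist in dimension $O(\epsilon^{-2}\ln K)$. Schechtman and Shraibman [9] showed that $\Omega(\ln n)$ dimensions can be necessary for $K=3$, and obtained a nearly optimal dependence on $\epsilon$ under further conditions on the embedding.

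The closest result to ours is due to Jain and Tu [10]. They reduce the pairwise problem to the graph-based one, and obtain $\Omega(\epsilon^{-2}\ln n)$ for a graph of maximum degree three when $\epsilon$ is polynomially larger than $n^{-1/4}$. Their essential edges join prescribed points in distant clusters of about $\sqrt n$ points each, so the first few neighbour distances do not detect them.

Reconstruction from unlabelled distances has also been studied for generic configurations with exact data [12]. Here the data are approximate, and each point contributes a bounded number of distances.

### D. Contributions

Our main result (Theorem 2) is that the optimal dimension for preserving $d_1,\dots,d_K$ is $\Theta(\epsilon^{-2}\ln n)$, for every $K$ above an absolute constant and $n^{-1/9}\le\epsilon\le0.1$. In this range, no embedding method can improve the dimension in Lemma 2 and Corollary 1 of [1] by more than a constant factor. The constant $K$ is very large, and the hard set has exponential aspect ratio (the ratio of its largest to its smallest distance).

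On the way we prove the same bound for local embeddings with six neighbours, for small $\epsilon\ge n^{-1/5}$ (Theorem 1). This needs no further condition on the embedding, and the hard set has aspect ratio below 60.

We take the hard inner products from [5] and [6]. As in [10], we spend a few extra points on each pair. The new part is a data set whose neighbour distances force these points to be attached to the right pairs. It uses commuting local rules to impose a grid, an idea familiar from tiling problems [13].

## II. BACKGROUND

### A. Random Projection

Let $D$ be a finite subset of a euclidean space, and let $p\mapsto p'$ be any map from $D$ to $\mathbb R^t$. We write $d_k(p')$ for the $k$-th smallest of the numbers $|p'-q'|$ with $q\in D\setminus\{p\}$. We write $a=(1\pm\epsilon)b$ to mean $(1-\epsilon)b\le a\le(1+\epsilon)b$. All implied constants are absolute.

*Definition 1:* The map is $(K,\epsilon)$-*density-preserving* if $d_k(p')=(1\pm\epsilon)d_k(p)$ for all $p\in D$ and $1\le k\le\min\{K,|D|-1\}$.

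*Definition 2:* The map is $(K,\epsilon)$-*local* if $|p'-q'|=(1\pm\epsilon)|p-q|$ whenever $|p-q|\le d_K(p)$.

*Lemma 1 ([1], Lemmas 1 and 2):* For $0<\epsilon<1$, every set of $n\ge 2$ points has a linear map to $O(\epsilon^{-2}\ln n)$ dimensions that is $(K,\epsilon)$-density-preserving and $(K,\epsilon)$-local for all $K<n$.

### B. Inner Product Sketches

*Lemma 2 ([6], Theorem 1.1):* Let $\nu^{-0.49}\le\beta\le0.1$ and $\ln\nu\le t\le\beta^{-2}\ln\nu$. Any sequence of $\nu$ vectors in the unit ball of $\mathbb R^t$ can be encoded in
$$O\!\left(\nu t\ln\Big(2+\frac{\ln\nu}{\beta^2t}\Big)\right)$$
bits, from which every inner product can be recovered with additive error at most $\beta$.

We need the lower bound of [5], [6] in the following form.

*Lemma 3:* Let $\xi>0$ be sufficiently small, and let $N\ge\xi^{-2.2}$. There are unit vectors $q_0,\dots,q_{N-1}$ and $r_0,\dots,r_N$, and a number $0<\gamma\le1/2$, with the following properties.

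1) Every $\langle q_i,r_j\rangle$ equals $0$ or $\gamma$.
2) If $\tilde q_i,\tilde r_j\in\mathbb R^t$ have norm at most 2 and $|\langle\tilde q_i,\tilde r_j\rangle-\langle q_i,r_j\rangle|\le\xi$ for all $i,j$, then $t=\Omega(\xi^{-2}\ln N)$.

*Proof:* Put $h=\lfloor(4\xi)^{-2}\rfloor$ and $\gamma=h^{-1/2}$, so that $\xi\le\gamma/4$ and $N\ge h^{1.1}$. Consider the binary $N\times(N+1)$ matrices with $h$ ones in each row. There are at least $(N/h)^{hN}\ge N^{hN/11}$ of them. Given such a matrix, let $q_i$ be $\gamma$ times its $i$-th row, and let the $r_j$ be the standard basis. Property 1 holds.

Let $\nu=2N+1$, $\beta=\gamma/20$ and $t_0=\lceil\mu h\ln\nu\rceil$, where $\mu>0$ is a small constant. Once $\xi$ is small enough, these parameters satisfy the hypotheses of Lemma 2.

Suppose that every matrix admits vectors $\tilde q_i,\tilde r_j$ in $\mathbb R^{t_0}$ as in property 2. Halve these vectors and encode them. The code gives each $\langle q_i,r_j\rangle/4\in\{0,\gamma/4\}$ with error at most $\gamma/16+\gamma/20<\gamma/8$, and hence determines the matrix. Its length is $O(\mu\ln(2+400/\mu)\,hN\ln N)$. For small enough $\mu$ there are fewer codes than matrices, a contradiction. Some matrix therefore requires $t>t_0$. ■

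## III. LOCAL EMBEDDINGS

We now express the inner products of Lemma 3 through distances between near neighbours. Throughout, $\alpha=0.05$.

### A. Preservation of one inner product

Let $q,r$ be unit vectors. Let $u,x,y$ be orthogonal to both, with $|u-x|=|u-y|=\sqrt2$. The *cell* on these data consists of $u,x,y$ and
$$a=x+\alpha q,\qquad b=y+\alpha r,\qquad z^\pm=u+\alpha(q\pm r).$$
Its sixteen *bars* are $xa$, $yb$, $uz^+$, $uz^-$, and the twelve pairs joining $\{u,z^+,z^-\}$ to $\{x,a,y,b\}$. Their lengths depend only on $\langle q,r\rangle$, and are at most $\sqrt{2+9\alpha^2}<1.43$.

*Lemma 4:* Let $\eta\le1$, and suppose that seven points $u',x',\dots$ of $\mathbb R^t$ reproduce the length of every bar within $1\pm\eta$. Then $\tilde q=(a'-x')/\alpha$ and $\tilde r=(b'-y')/\alpha$ have norm at most 2, and
$$|\langle\tilde q,\tilde r\rangle-\langle q,r\rangle|\le3\cdot10^4\,\eta .$$

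*Proof:* The bound on the norms is immediate. The squared length of a bar changes by at most $12\eta$. For $z=z^\pm$, the identity
$$2\langle z-u,a-x\rangle=|z-x|^2+|u-a|^2-|z-a|^2-|u-x|^2$$
shows that its left side changes by at most $48\eta$. The same is true of $2\langle z-u,b-y\rangle$.

Now expand
$$\big|(z^\pm-u)-(a-x)\mp(b-y)\big|^2 .$$
This is zero for the original points and nonnegative for the new ones. The terms other than $\pm2\langle a-x,b-y\rangle$ change by at most $3\cdot12\eta+2\cdot48\eta=132\eta$ in total. Using both signs, we find that $\langle a-x,b-y\rangle$ changes by at most $66\eta$. Dividing by $\alpha^2$ gives the result. ■

### B. Preservation of all inner products

*Theorem 1:* There is an absolute constant $\epsilon_0>0$ such that, for $n^{-1/5}\le\epsilon\le\epsilon_0$, some set of at most $n$ points with aspect ratio below 60 requires dimension $\Omega(\epsilon^{-2}\ln n)$ for every $(6,\epsilon)$-local map.

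*Proof:* Apply Lemma 3 with $\xi=3\cdot10^4\epsilon$ and $N=\lfloor\sqrt{n/12}\rfloor$. Its hypotheses hold for small $\epsilon_0$, since $N=\Omega(\epsilon^{-2.5})$. Take orthonormal vectors $x_i,y_j,w_{ij}$, orthogonal to all the $q_i$ and $r_j$, and put $u_{ij}=x_i+y_j+w_{ij}$. Let $D$ be the union of the cells on $u_{ij},x_i,y_j,q_i,r_j$. It has $3N^2+7N+2\le n$ points, and its distances lie between $0.05$ and $2.7$.

The point $u_{ij}$ is at distance at least 2 from every point outside its cell, and so are $z_{ij}^\pm$. The six nearest neighbours of each of these three points are therefore the other members of the cell. Moreover, $a_i$ is the nearest neighbour of $x_i$, and $b_j$ is that of $y_j$. Hence a $(6,\epsilon)$-local map preserves every bar within $1\pm\epsilon$. By Lemma 4, the vectors $(a_i'-x_i')/\alpha$ and $(b_j'-y_j')/\alpha$ satisfy the hypothesis of property 2 in Lemma 3. ■

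## IV. DENSITY-PRESERVING EMBEDDINGS

A density-preserving map could evade Theorem 1 by attaching the triples $u_{ij},z^\pm_{ij}$ to other pairs $(i,j)$. To prevent this, we thread all the cells along a ring, and add a sequence of ever smaller copies of that ring. Each copy has one marked position, which records one inner product. Marks on different copies have different scales and cannot be exchanged. We show that they determine the inner products all around the largest ring.

### A. Preservation of colours

We first give points a limited ability to recognise their neighbours. Let $S$ be a finite set of points, called *sites*. Each site $v$ has a *colour* in $\{0,\dots,Q-1\}$ and a radius $R(v)$. The *view* of $v$ is the set of sites within distance $R(v)$ of $v$, including $v$ itself.

*Lemma 5:* Suppose that every view contains at least two sites and repeats no colour. Let $K=(Q+1)2^Q$ and $\eta=40Q\epsilon\le0.001$. There is a set $D\supseteq S$ with $|D|\le2^{Q+1}|S|$ such that, under any $(K,\epsilon)$-density-preserving map of $D$, the following hold for every site $v$.

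1) For each site $s\ne v$ with $|s-v|\le0.95R(v)$, some site $s^*$ of the same colour as $s$ satisfies $|(s^*)'-v'|=(1\pm\eta)|s-v|$.
2) The sites $s$ with $|s'-v'|\le0.95R(v)$ have distinct colours, all of which occur in the view of $v$.

*Proof:* Give colour $\chi$ the weight $2^Q+2^\chi$. Any set $I$ of distinct colours has total weight below $(|I|+1)2^Q\le K$.

No other multiset of colours has the same weight as $I$. Indeed, such a multiset has $j\le|I|$ members, and the sum of its $j$ terms $2^\chi$ equals $(|I|-j)2^Q+\sum_{\chi\in I}2^\chi$. This number has at least $|I|$ ones in binary. A sum of $j$ powers of two has at most $j$ ones, with equality only when the powers are distinct. Thus $j=|I|$, and the multiset is $I$.

Let $\sigma$ be the least distance between sites. Choose numbers $0<\delta_v\le\epsilon\sigma$, any two of which differ by a factor of at least 2. Form $D$ by replacing each site $v$ with a *cluster*: a regular simplex of side $\delta_v$ that has $v$ as a vertex, and whose number of vertices is the weight $\omega_v$ of the colour of $v$. We enlarge the ambient space if necessary.

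We first show that clusters stay together. A point $p$ in the cluster of $v$ has $d_k(p)=\delta_v$ for $k<\omega_v$, and $d_{\omega_v}(p)\ge(1-2\epsilon)\sigma$. After the embedding, exactly $\omega_v-1$ points lie at distance $(1\pm\epsilon)\delta_v$ from $p'$, and all others lie at distance at least $\sigma/2$. The same dichotomy holds for each of those $\omega_v-1$ points. By the choice of the $\delta_v$, they must all belong to the cluster of $v$. Every cluster therefore has an image of diameter at most $2\epsilon\sigma$.

Fix $v$ and put $\lambda=10\epsilon$. Call a radius $\rho$ *clear* if $\sigma/2\le\rho\le R(v)/(1+\lambda)$ and no site is at distance $(1\pm\lambda)\rho$ from $v$. Each site of the view other than $v$ excludes an interval of radii whose endpoints have ratio below $e^{3\lambda}$. There are fewer than $Q$ such sites, and $e^{3\lambda Q}\le1+\eta$. Consequently, $[\rho_0,(1+\eta)\rho_0]$ contains a clear radius whenever $\sigma/2\le\rho_0\le0.95R(v)$.

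Let $\rho$ be clear, and let $W<K$ be the total weight of the sites within $\rho$ of $v$. Then $W$ points of $D$ lie within $(1-8\epsilon)\rho$ of $v$, and the rest are at distance at least $(1+8\epsilon)\rho$. Since $d_{W-1}(v)$ and $d_W(v)$ are preserved (the latter when it exists), $W$ images lie within $(1-7\epsilon)\rho$ of $v'$, and the rest are at distance at least $(1+6\epsilon)\rho$. This gap is wider than the image of any cluster, so the $W$ images consist of whole clusters. Since weights determine colours, we obtain:

$(\ast)$ The sites with $|s'-v'|\le\rho$ have exactly the colours of the sites with $|s-v|\le\rho$, each occurring once.

For property 2, apply $(\ast)$ to a clear radius of at least $0.95R(v)$. One exists because $R(v)\ge\sigma$. For property 1, let $d=|s-v|$ and take clear radii $\rho_1\in[d/(1+\eta),d)$ and $\rho_2\in(d,(1+\eta)d]$. The colour of $s$ occurs within $\rho_2$ of $v$ but not within $\rho_1$. By $(\ast)$, the same is true after the embedding. ■

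### B. Construction of the data set

Take the vectors $q_i,r_j$ of Lemma 3, and set
$$T=800,\qquad P=2T,\qquad M=PN(N+1),\qquad\theta=0.99 .$$
For a multiple $L$ of $P$, a *loop of length $L$* is the sequence of unit vectors
$$T^{-1/2}(e_c+e_{c+1}+\dots+e_{c+T-1}),$$
where the $e_c$ are orthonormal and indexed modulo $L$. Consecutive members are at distance $0.05$. All inner products within a loop are nonnegative, and they vanish when the indices are at cyclic distance at least $T$.

Let $(x_c)$, $(y_c)$ and $(w_c)$ be loops of lengths $PN$, $P(N+1)$ and $M$, and let $o$ be a vector of norm 10. We place the three loops, the vector $o$, and the span of the $q_i,r_j$ in five mutually orthogonal subspaces. For $c$ modulo $M$ and $0\le\ell<M$, put
$$u_c=x_c+y_c+w_c,\qquad u_{\ell,c}=o+\theta^\ell(u_c-o).$$
We call $\ell$ the *level* of $u_{\ell,c}$. Note that $u_{0,c}=u_c$.

The *base sites* are the $x_c$ and $y_c$, with radius 1, and the $u_{\ell,c}$, with radius $1.8\,\theta^\ell$. We also add *satellites*, each with the radius of the base site from which it is displaced:
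$$a_i=x_{Pi}+\alpha q_i,\qquad b_j=y_{Pj}+\alpha r_j,\qquad z^\pm_g=u_{Pg}+\alpha(q_i\pm r_j).$$
In the last expression $0\le g<N(N+1)$, $i=g\bmod N$ and $j=g\bmod(N+1)$. By the Chinese remainder theorem, $S$ contains one such cell for every pair $(i,j)$.

The *symbol* $\tau_c$ of a position $c$ consists of three bits. The first says whether $PN$ divides $c$, and the second whether $P(N+1)$ does. The third says whether $u_c$ belongs to a cell with inner product $\gamma$.

The colour of a site consists of an *address* and a *tag*, as in Table I. The number of colours does not depend on $N$, and we may take $Q=10^8$.

| Site | Address | Tag |
|---|---|---|
| $x_c$ | $(\mathsf x,\ c\bmod P)$ | whether the site is $x_0$ |
| $y_c$ | $(\mathsf y,\ c\bmod P)$ | whether the site is $y_0$ |
| $u_{\ell,c}$ | $(\mathsf u,\ \ell\bmod P,\ c\bmod P)$ | $\tau_c$; whether $\ell=0$; whether $c\equiv\ell \pmod M$ |
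| $a_i$, $b_j$ | $\mathsf a$, $\mathsf b$ | none |
| $z_g^\pm$ | $\mathsf z^\pm$ | the inner product of its cell |

Table I. THE COLOURS OF THE SITES.

We call $m_\ell=u_{\ell,\ell}$ the *marked* site of level $\ell$.

*Lemma 6:* No view contains two sites with the same address.

*Proof:* We first show that $0\le\langle u_c,u_{\bar c}\rangle\le1$ when $c$ and $\bar c$ are at cyclic distance at least $T$ modulo $M$. The loop $w$ contributes nothing. If both other loops contributed, then $c-\bar c$ would be congruent to some $g_1$ modulo $PN$ and to some $g_2$ modulo $P(N+1)$, with $|g_1|,|g_2|<T$. Reducing modulo $P=2T$ gives $g_1=g_2$. Then $c-\bar c\equiv g_1\pmod M$, a contradiction.

Now consider the base sites in the view of $u_{\ell,c}$. For $\bar c$ as above, we have $|u_c-o|^2=103$ and $100\le\langle u_c-o,u_{\bar c}-o\rangle\le101$. The distance from $u_{\ell,c}$ to the line through $o$ and $u_{\bar c}$ is thus at least
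$$\theta^\ell\sqrt{103-101^2/103}>1.9\,\theta^\ell .$$
Any $u_{\bar\ell,\bar c}$ in the view therefore has $\bar c$ at cyclic distance less than $T$ from $c$. It also satisfies $|\theta^{\bar\ell}-\theta^\ell|\sqrt{103}\le1.8\,\theta^\ell$, whence $|\bar\ell-\ell|\le20$. These sites have distinct addresses.

A site $x_{\bar c}$ orthogonal to $x_c$ has squared distance at least $1+3\theta^{2\ell}\ge4\theta^{2\ell}$ from $u_{\ell,c}$, and lies outside the view. The remaining $2T-1$ sites of that loop have distinct addresses. The same holds for the loop $y$.

Next consider the base sites in the view of $x_c$. Every $y_{\bar c}$, and every $x_{\bar c}$ orthogonal to $x_c$, is at distance $\sqrt2$. Every $u_{\ell,\bar c}$ has squared distance at least $2\theta^{2\ell}+100(1-\theta^\ell)^2>1$. The base sites that remain have distinct addresses. The view of $y_c$ is treated in the same way.

Finally, projecting out the span of the $q_i,r_j$ sends each satellite to its base site and increases no distance. It therefore maps every view into the view of a base site. Two satellites with the same address have different base sites with the same address, so they cannot lie in one view. ■

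### C. Recovery of the cells

By Lemma 6, we may apply Lemma 5 to $S$. Fix a $(K,\epsilon)$-density-preserving map of the resulting set $D$. For each $v$ and $s$ as in property 1, choose a site $s^*$ and call it the *stand-in for $s$ at $v$*. Say that a site $s$ is *visible from $v$* if $|s'-v'|\le0.95R(v)$. For $v$ at level $\ell$ this radius is $1.71\,\theta^\ell$. Property 2 and Lemma 6 give the following rule:

(U) Two sites with the same address that are visible from a common site are equal.

Colours record levels only modulo $P$. The next lemma shows that scale supplies the rest.

*Lemma 7:* Let $v=u_{\ell,c}$ and $s=u_{\ell+i,c+j}$ be sites, where $(i,j)\in\{(0,1),(1,0),(1,1)\}$. The stand-in $s^*$ for $s$ at $v$ has level $\ell+i$, and its image lies within $0.2\,\theta^\ell$ of $v'$.

*Proof:* We have $|s-v|=\theta^\ell\rho$, where $\rho$ depends only on $(i,j)$ and
$$0<\rho\le0.05\sqrt3+0.01\sqrt{103}<0.19 .$$
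This gives the second claim.

By its colour, $s^*=u_{\bar\ell+i,\bar c+j}$ with $\bar\ell\equiv\ell$ and $\bar c\equiv c\pmod P$. Moreover $\bar\ell\ge0$, since for $i=1$ the tag shows that $s^*$ is not at level 0. Let $v^*$ be the stand-in for $u_{\bar\ell,\bar c}$ at $s^*$. It has the address of $v$. There are two cases.

1) If $\bar\ell\ge\ell$, the image of $v^*$ is within $0.4\,\theta^\ell$ of $v'$. Both $v$ and $v^*$ are then visible from $v$.
2) If $\bar\ell<\ell$, the images of $v$ and $v^*$ are within $0.2\,\theta^{\bar\ell}$ of the image of $s^*$. Both are then visible from $s^*$.

In either case (U) gives $v^*=v$. The distance between the images of $v$ and $s^*$ is thus both $(1\pm\eta)\theta^\ell\rho$ and $(1\pm\eta)\theta^{\bar\ell}\rho$. Since $P$ divides $\bar\ell-\ell$ and $\theta^P<1/2$, we conclude that $\bar\ell=\ell$. ■

We now define four maps on sites.

- $H$ sends $u_{\ell,c}$ to the stand-in for $u_{\ell,c+1}$ at $u_{\ell,c}$. In the same way, it sends $x_c$ and $y_c$ to their stand-ins for $x_{c+1}$ and $y_{c+1}$.
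- $G$ sends $u_{\ell,c}$ to the stand-in for $u_{\ell+1,c}$ at $u_{\ell,c}$, for $\ell<M-1$.
- $X$ and $Y$ send $u_c$ to the stand-ins for $x_c$ and $y_c$ at $u_c$.

*Lemma 8:* For $0\le c<M$, the site $v_c=H^c(m_0)$ has level 0, address $(\mathsf u,0,c\bmod P)$ and symbol $\tau_c$. Furthermore,
$$X(v_c)=H^{\,c\bmod PN}(x_0),\qquad Y(v_c)=H^{\,c\bmod P(N+1)}(y_0).$$

*Proof:* By Lemma 7, $H$ preserves levels and $G$ increases them by one. This and the definition of $H$ give the level and address of $v_c$.

Let $v=u_{\ell,\bar c}$ with $\ell<M-1$. Consider $GH(v)$, $HG(v)$ and the stand-in for $u_{\ell+1,\bar c+1}$ at $v$. These three sites have the same address, and their images lie within $0.4\,\theta^\ell$ of $v'$. By (U) they coincide. In particular, $G$ and $H$ commute.

For $v=m_\ell$, the third of these sites is marked and has level $\ell+1$, so it is $m_{\ell+1}$. It follows that
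$$m_c=(GH)^c(m_0)=G^c(v_c).$$
The map $G$ preserves symbols, and the symbol of $m_c$ is $\tau_c$. Hence $v_c$ has symbol $\tau_c$.

Now let $v$ have level 0. The sites $XH(v)$ and $HX(v)$ have the same address, and their images lie within $(1+\eta)(\sqrt2+0.09)<1.71$ of $v'$. By (U), $XH(v)=HX(v)$.

If $PN$ divides $c_0$, then the symbol of $v_{c_0}$ shows that $X(v_{c_0})$ is a stand-in for $x_0$. No other site has the colour of $x_0$, so $X(v_{c_0})=x_0$. Taking $c_0=c-(c\bmod PN)$ gives $X(v_c)=H^{c-c_0}(x_0)$. The argument for $Y$ is the same. ■

*Lemma 9:* The target space contains vectors $\tilde q_i,\tilde r_j$ of norm at most 2 such that, for all $i$ and $j$,
$$|\langle\tilde q_i,\tilde r_j\rangle-\langle q_i,r_j\rangle|\le3\cdot10^4\eta .$$

*Proof:* The site $\hat x_i=H^{Pi}(x_0)$ has address $(\mathsf x,0)$, and so has a satellite. Let $\hat a_i$ be the stand-in for that satellite at $\hat x_i$. Define $\hat y_j=H^{Pj}(y_0)$ and $\hat b_j$ in the same way. Put
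$$\tilde q_i=(\hat a_i'-\hat x_i')/\alpha,\qquad \tilde r_j=(\hat b_j'-\hat y_j')/\alpha .$$

Fix $(i,j)$, let $g$ be the index of its cell, and put $v=v_{Pg}$. By Lemma 8, we have $X(v)=\hat x_i$ and $Y(v)=\hat y_j$, and $v$ belongs to some cell with inner product $\langle q_i,r_j\rangle$. Let $\hat z^\pm$ be the stand-ins at $v$ for the two satellites of $v$. By their tags, they also belong to cells with this inner product.

We claim that the images of $v,\hat z^\pm,\hat x_i,\hat a_i,\hat y_j,\hat b_j$ reproduce the bars of such a cell within $1\pm\eta$. For the four short bars, this is the definition of a stand-in.

For the other twelve, let $s\in\{v,\hat z^+,\hat z^-\}$. The cell containing $s$ has members with addresses $(\mathsf x,0)$, $\mathsf a$, $(\mathsf y,0)$ and $\mathsf b$. Their stand-ins at $s$ have images at the required distances from $s'$. These images lie within $(1+\eta)(0.1+1.43)<1.71$ of $v'$, so the four stand-ins are visible from $v$. The sites $\hat x_i,\hat a_i,\hat y_j,\hat b_j$ are also visible from $v$, since their images lie within $(1+\eta)(\sqrt2+0.05)$ of $v'$. By (U), they are the four stand-ins. This proves the claim, and Lemma 4 completes the proof. ■

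Lemmas 3 and 9 now give the main result.

*Theorem 2:* There is an absolute constant $K$ such that, for $n^{-1/9}\le\epsilon\le0.1$, some set of at most $n$ points requires dimension $\Omega(\epsilon^{-2}\ln n)$ for every $(K,\epsilon)$-density-preserving map. By Lemma 1 this is tight, for this and every larger value of $K$.

*Proof:* Let $Q=10^8$, and let $K$ and $\eta$ be as in Lemma 5. The construction has $O(M^2)$ sites, so $|D|\le CN^4$ for an absolute constant $C$. Take $N=\lfloor(n/C)^{1/4}\rfloor$ and $\xi=3\cdot10^4\eta$, so that $\xi=\Theta(\epsilon)$.

Suppose first that $\epsilon$ is below a sufficiently small absolute constant. Since $n\ge\epsilon^{-9}$, we have $N=\Omega(\epsilon^{-2.25})$. The hypotheses of Lemmas 3 and 5 then hold, and $\ln N=\Omega(\ln n)$. Lemmas 9 and 3 give $t=\Omega(\epsilon^{-2}\ln n)$.

For the remaining values $\epsilon\le0.1$, use the example of Section I-B with $\lfloor(n-1)/2\rfloor$ planes. Inequality (1) gives $t=\Omega(\ln n)$, which is the required bound. ■

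## V. CONCLUSION

We have shown that, for $n^{-1/9}\le\epsilon\le0.1$, a bounded number of density estimates per point can be as costly to preserve as the whole distance matrix. In this range the random projection of [1] is optimal up to a constant factor among all embeddings that preserve these estimates.

Theorem 2 concerns the values $k\le K$ taken together. It gives no bound for a single value of $k$, nor for the candidate-set guarantee in Lemma 3 of [1]. It remains open whether the theorem holds with $K=3$, with bounded aspect ratio, or for smaller $\epsilon$.
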